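# The Value of a Proxy: Two Dimensions Characterize Transfer Learning for Arbitrary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision-makers often have few observations of the outcome they care about (gold data) and many of a related outcome (proxy data). Bastani (2021) showed that proxy data can reduce the gold requirement exponentially when the two tasks are linear and differ sparsely, and asked what happens for richer models and other relations. We answer this question for every model family and every relation, in the worst case over the feature distribution. The gold requirement is governed by the *bias dimension* $D$: the number of points on which gold predictions can vary freely while proxy predictions are held fixed. The total requirement is governed by the dimension $V$ of the gold family. The proxy task itself need not be learnable. For classification with label noise, the minimax error is $D/n_{gold}+V/(n_{gold}+n_{proxy})$ up to logarithmic factors. For regression with a known noise law, scale-sensitive versions of $D$ and $V$ play the same roles. When the noise law is unknown, this characterization can fail. We identify the geometric quantity that replaces $D$, up to a polynomial change in the proxy sample size.

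## 1. Introduction

Labels for the outcome that matters are usually scarce, while labels for some related outcome are plentiful. Bastani (2021) studies this situation when both outcomes follow $d$-dimensional linear models whose coefficients differ in $s$ places. Her estimator fits the proxy model and then corrects its bias on gold data. Given enough proxy data, the gold requirement falls from a polynomial in $d$ to a polynomial in $s$ and $\log d$.

That paper closes by asking whether such savings extend to neural networks and random forests, and to non-sparse relations described by quantities like VC dimension. Two variations on its case studies illustrate the question.

**Example 1 (Recommendation Systems).** A platform predicts purchases with a neural network and has abundant click data. One analyst assumes that the click and purchase networks differ in a few weights. Another assumes that the purchase prediction can be computed from the click prediction and a few features. Both assumptions generalize sparse bias. Does either reduce the number of purchases that must be observed?

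**Example 2 (Medical Risk Scoring).** A small hospital wants a linear risk score, which differs sparsely from that of a large hospital. Outcomes at the large hospital are also shifted by an unrecorded intervention, assigned by an arbitrarily complicated rule. The proxy model therefore cannot be learned. Is the proxy data still useful?

We represent the analyst's assumptions by an arbitrary class $\mathcal P$ of pairs $(f,g)$, where $f$ is the proxy model and $g$ is the gold model. There are two evident obstacles to learning $g$. First, there may be $D$ points on which $g$ takes every pattern while $f$ stays fixed. Proxy data says nothing about these points, so order $D$ gold labels are needed. Second, there may be $V$ points on which $g$ takes every pattern, so order $V$ labels of some kind are needed.

We prove that these are the only obstacles, both in classification with label noise and in regression with a known noise law. The two datasets may come from different individuals, and the proxy family may have infinite dimension.

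The key step is to give up on estimating $f$. We instead find a *core*, which is a kind of average of the proxy models that the data has not ruled out. A core can be far from every admissible proxy model, and it can be found from order $V$ proxy observations. At a fixed accuracy, only $e^{O(D)}$ well-separated gold models can share a core, so order $D$ gold observations suffice to choose among them.

In Example 1, it follows that only the second assumption guarantees a saving. In Example 2, the exponential saving survives if the noise law is known and disappears if it is not.

### 1.1 Other Related Work

Sharp rates are known for particular relations, including sparse contrasts (Li et al. 2022, Huang et al. 2023) and simple functions of a source model (Du et al. 2017, Chai et al. 2026). Work on shared representations gives upper bounds that require learning the source task (Robinson et al. 2020, Tripuraneni et al. 2020). Hanneke and Kpotufe (2019) treat general VC classes under conditions for which the better single dataset is already minimax optimal. Wang et al. (2020) study indirect supervision without gold labels.

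The closest precursor of $D$ is due to Ben-David and Schuller (2003). For tasks related by a group of transformations, they give upper bounds involving the VC dimension of an equivalence class. Hu and Peale (2023) characterize a different problem with two hypothesis classes, and we borrow their device of encoding agreement by partial concepts. Xia and Wainwright (2024) impute outcomes from surrogates and then refit, using gold records that also contain the surrogate. We know of no earlier matching bounds for an arbitrary class of proxy–gold pairs.

Several of our techniques have precedents:

- The iteration that finds a core adapts arguments from statistical query learning (Szörényi 2009, Feldman 2012) and the regularity lemma of Trevisan et al. (2009). Blais and Yoshida (2019) and Dwork and Tankala (2025) use regularity to study sample-based testing.
- Building a list from cheap data and selecting with expensive data follows Hopkins et al. (2022).
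- Our bound on the list size uses sequential coupling (Marton 1986), subsampling (Dudley 1978), and the entropy bound of Mendelson and Vershynin (2003).
- Our classification bound uses the covering theorem of Alon et al. (2026) for the partial concept classes of Alon et al. (2021).

### 1.2 Contributions

1. *Regression:* With a known noise law, we characterize the gold requirement of every class by its bias dimension, and attain it with a proxy sample linear in the gold dimension (Theorem 1).
2. *Unknown noise:* Under arbitrary subgaussian noise, we characterize the gold requirement at every proxy budget, up to a polynomial change in that budget (Theorem 2). This gives a necessary and sufficient condition for exponential savings.
3. *Classification:* We determine the minimax error up to logarithmic factors, allowing label noise and covariate shift (Theorem 3). As a consequence, pointwise bias correction is the only way a proxy can help (Corollary 2).

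## 2. Problem Formulation

*Preliminaries:* Write $[k]=\{1,\dots,k\}$. The letters $C$ and $c$ denote large and small universal constants. The feature space $\mathcal X$ is countable, which avoids questions of measurability. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. A set is $\theta$-separated if its pairwise distances are at least $\theta$. A variable $\xi$ is $\sigma$-subgaussian if $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t$.

Let $\mathcal P$ be a known class of pairs $(f,g)$ of functions $\mathcal X\to[0,1]$. Let $\mathcal F$ and $\mathcal G$ be the sets of their first and second components.

*Data:* For an unknown pair $(f,g)\in\mathcal P$ and an unknown distribution $\mu$, we observe independent i.i.d. samples of sizes $n_{proxy}$ and $n_{gold}$ from
$$y_{proxy}=f(x)+\xi_{proxy},\qquad y_{gold}=g(x)+\xi_{gold},\qquad x\sim\mu .$$
The gold noise is $1$-subgaussian given $x$. Classification is treated in Section 4.6.

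*Evaluation:* An estimator has *accuracy* $\epsilon$ if $\|\hat g-g\|_\mu\le\epsilon$ with probability at least $3/4$, for every $\mu$, every pair in $\mathcal P$, and all admissible noise.

**Definition 1 (Bias Dimension).** For $\gamma,\eta>0$, let $D(\gamma,\eta)$ be the largest $k$ for which there are points $x_i$ and numbers $a_i,t_i$ ($i\in[k]$) with the following property. For each $b\in\{\pm1\}^k$, some $(f,g)\in\mathcal P$ satisfies
$$|f(x_i)-a_i|\le\eta\quad\text{and}\quad b_i\,(g(x_i)-t_i)\ge\gamma\qquad\text{for all } i\in[k].$$

We call $\eta$ the *resolution*. At $\eta=1/2$ the first condition is vacuous, so $V(\gamma)=D(\gamma,1/2)$ is the fat-shattering dimension of $\mathcal G$.

When all functions are binary, we write $D=D(1/2,1/4)$ and $V=V(1/2)$. Then $V$ is the VC dimension of $\mathcal G$, and $D$ is the size of the largest set that can be shattered with the proxy labels held fixed.

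### 2.1 Assumptions

We consider two alternative assumptions on the proxy noise.

**Assumption 1 (Known Noise).** $\xi_{proxy}$ is independent of $x$ and has a known law, which may be arbitrary.

**Assumption 2 (Unknown Noise).** $\xi_{proxy}$ is $1$-subgaussian given $x$. Its law is otherwise arbitrary and may vary with $x$.

Up to scaling, Assumption 2 is the noise model of Bastani (2021).

## 3. Baseline Estimators

Bastani (2021) proposes fitting the proxy first, and also considers fitting both models jointly. The direct generalizations of both procedures can fail, even with binary functions and noiseless labels.

**Proposition 1 (Baselines).** Fix $r\ge1$.

(a) *Joint fit.* There is a class with $D=1$ and $V\le2r+1$ with the following property. For $n_{gold}\le r$ and any $n_{proxy}$, there is an instance on which, with probability at least $0.9$, some pair in $\mathcal P$ fits both datasets perfectly and has gold misclassification rate at least $0.9$.

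(b) *Proxy first.* There is a class with $D=1$ and $V=r$ with the following property. Suppose the proxy site publishes a uniformly random perfect fit $\hat f\in\mathcal F$. For $n_{gold}\le r/2$ and any $n_{proxy}$, every estimator based on $\hat f$ and the gold data has worst-case expected misclassification rate at least $1/5$.

The proof is in Appendix A. By Theorem 3 below, a number of gold labels independent of $r$ suffices for both classes.

## 4. Shortlist Estimator

### 4.1 Definition

**Definition 2 (Core).** Let $\mathcal V$ be a subset of a Hilbert space, let $m\ge1$ be an integer, and let $\tau\in(0,1]$. A point $u$ is an *$(m,\tau)$-core* of $\mathcal V$ if there are $v_1,\dots,v_{2^m}\in\mathcal V$, not necessarily distinct, such that
$$\langle v_r-u,\;v_{r'}-u\rangle\le\tau\qquad\text{for all }r\ne r'.\tag{1}$$

Any point within $\sqrt\tau$ of a member of $\mathcal V$ is a core, but a core can also be far from $\mathcal V$. For instance, the constant $1/2$ is a core of the set of all binary functions on a large uniform domain.

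The estimator has parameters $\theta,m,\tau$ and uses two maps. The map $\Phi:[0,1]\to\mathbb R^p$ encodes proxy values, and its range has diameter at most $\sqrt2$. The map $\Psi:\mathbb R\to\mathbb R^p$ transforms observed proxy outcomes.

Let $(x_i,y_i)$ be the proxy observations and $\nu$ the empirical distribution of their features. Cores are taken in $L^2(\nu;\mathbb R^p)$. Choose a maximal $\theta/32$-separated set $g_1,\dots,g_K\in\mathcal G$ in $\|\cdot\|_\nu$, and put
$$\mathcal V_j=\{\Phi\circ f':\ (f',g')\in\mathcal P,\ \|g'-g_j\|_\nu\le\theta/32\}.$$

Given $u$, consider each $j$ for which $u$ is not a core of $\mathcal V_j$. Fix a sequence $v_1,v_2,\dots$ in $\mathcal V_j$ that satisfies (1) and cannot be extended. Its length is less than $2^m$. Let $\mathcal W(u)$ collect the directions $v_r-u$ from all these sequences, and define
$$T(u,w)=\frac1{n_{proxy}}\sum_i\langle\Psi(y_i)-u(x_i),\,w(x_i)\rangle .$$

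**Step 1.** Start from a fixed $u\in\mathcal V_1$. While some $w\in\mathcal W(u)$ has $T(u,w)>3\tau/4$, replace $u$ by $u+\tau w/4$. Make at most $\lfloor16/\tau^2\rfloor$ updates, and call the result $\hat u$.

**Step 2.** Publish a maximal $\theta$-separated subset $\mathcal L$ of $\{g_j:\hat u\text{ is a core of }\mathcal V_j\}$.

**Step 3.** Return the member $\hat g$ of $\mathcal L$ with the smallest squared error on the gold data. If $\mathcal L$ is empty, return any function.

Each update is a convex combination, so $u$ takes values in the convex hull of the range of $\Phi$. Only the shortlist $\mathcal L$ passes from the proxy site to the gold site.

### 4.2 Main Result

**Theorem 1 (Regression).** Let $\mathcal P$ be any class and let $\epsilon,\eta\in(0,1/2]$. Put $V_*=\max\{1,V(c\epsilon)\}$. The shortlist estimator has accuracy $\epsilon$ if
$$n_{gold}\ \ge\ C\,\big(1+D(c\epsilon,\eta)\big)\,\frac{\log(2/\epsilon)}{\epsilon^2}$$
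and either of the following holds.

(a) Assumption 1 holds and $n_{proxy}\ge\Lambda V_*$, where $\Lambda$ depends only on $\epsilon$, $\eta$ and the noise law.

(b) Assumption 2 holds, $\mathcal F$ has pseudo-dimension $W$, and $n_{proxy}\ge(V_*+W)(\epsilon\eta)^{-C}$. In this case Step 1 is replaced by least squares.

Conversely, if both noises are standard Gaussian, every estimator with accuracy $\epsilon$ requires
$$n_{gold}+4\eta^2\,n_{proxy}\ \ge\ \tfrac34D(3\epsilon,\eta)-6\qquad\text{for every }\eta>0.\tag{2}$$

Part (a) places no restriction on $\mathcal F$. The proxy noise affects only $\Lambda$, and the resolution enters the gold bound only through $D$. Since $D(\gamma,\eta)$ is integer-valued and monotone in $\eta$, its limit $D(\gamma,0^+)$ is attained at a positive resolution. This gives the following.

**Corollary 1 (Value of Unlimited Proxy Data).** Suppose both noises are standard Gaussian and $V(\gamma)<\infty$ for all $\gamma>0$. Let $n^*_{gold}$ be the smallest gold sample size that attains accuracy $\epsilon$ with some finite proxy sample. Then
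$$\tfrac34D(3\epsilon,0^+)-6\ \le\ n^*_{gold}\ \le\ C\big(1+D(c\epsilon,0^+)\big)\frac{\log(2/\epsilon)}{\epsilon^2}.$$

The two sides differ by a constant change of scale and a factor depending only on $\epsilon$. Classical fat-shattering bounds for a single dataset have the same kind of slack.

### 4.3 Comparison with Baselines

Taking $\eta=1/2$ in (2) shows that the total sample size must be at least of order $V(3\epsilon)$. Theorem 1(a) matches this linear dependence at fixed accuracy and resolution. Table 1 summarizes the bounds for binary classes, where no scales are involved.

| Estimator | Gold sample | Proxy sample | Bound type |
|---|---|---|---|
| Gold only | $V$ | none | Lower, every class |
| Joint fit (worst tie-breaking) | $V$, although $D=1$ | any | Lower, some class |
| Proxy first | $V$, although $D=1$ | any | Lower, some class |
| Any estimator | $D$ | $V$ in both samples together | Lower, every class |
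| Shortlist (Section 4.6) | $D$ | $V$ | Upper, every class |

*Table 1. Sample sizes at a small fixed error rate, up to constants.*

The two kinds of data are thus complements. Once there are order $V$ proxy observations, further proxy data reduces the gold requirement by at most a constant factor.

### 4.4 Proof of Theorem 1

We prove the upper bounds here and (2) in Appendix B. Lemmas 4–8 are standard or previously known, and are stated in Appendix C. We first show that Step 1 finds a core.

**Lemma 1.** Suppose that, for every $x$,

- $|\mathbb E[\Psi(y_{proxy})\mid x]-\Phi(f(x))|\le\tau/12$, and
- given $x$, every unit projection of $\Psi(y_{proxy})$ is $M$-subgaussian after centering.

Suppose also that $n_{proxy}\ge CM^2(m+\log K)/\tau^4$. Then, with probability at least $0.95$ given the features, $\hat u$ is a core of every $\mathcal V_j$ that contains $v^*=\Phi\circ f$.

*Proof.* Let $J=\lfloor16/\tau^2\rfloor$. Consider all pairs $(u,w)$ such that $w\in\mathcal W(u)$ and $u$ can be reached by at most $J$ updates. This collection depends only on the features. It has at most $(K2^m)^{J+2}$ members, and each has $\|w\|_\nu\le\sqrt2$.

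For a fixed pair, $T(u,w)-\langle v^*-u,w\rangle$ has mean at most $\tau/8$ in absolute value. After centering, it is $M\sqrt{2/n_{proxy}}$-subgaussian. By a union bound, with probability at least $0.95$,
$$|T(u,w)-\langle v^*-u,w\rangle|\le\tau/4\qquad\text{for all these pairs}.$$

On this event, every update has $\langle v^*-u,w\rangle>\tau/2$. Hence
$$\|v^*-u-\tau w/4\|_\nu^2<\|v^*-u\|_\nu^2-\tau^2/4+\tau^2/8 .$$
The initial squared distance is at most $2$, so the loop condition fails after at most $J$ updates. At that point, $\langle v^*-\hat u,w\rangle\le\tau$ for all $w\in\mathcal W(\hat u)$.

Suppose that $v^*\in\mathcal V_j$ and $\hat u$ is not a core of $\mathcal V_j$. Then $v^*$ can be appended to the sequence chosen for $j$, which contradicts its choice. ∎

We now fix the parameters. Let $\theta=\epsilon/10$ and $q=\lceil1/\eta\rceil$. Let $\Phi(a)\in\mathbb R^{q+1}$ be the law of the unbiased random rounding of $a$ to a neighboring point of $\{0,1/q,\dots,1\}$. This map is $\sqrt2\,q$-Lipschitz. For a small universal constant $c_0$, set
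$$\tau=\frac{c_0\theta^8}{q},\qquad k_0=\Big\lceil\frac{32\log K}{\theta^2}\Big\rceil,\qquad m=\Big\lceil k_0\log_2(q+1)+\log_2\frac2\tau\Big\rceil .$$
Lemma 4 gives $\log K\le CV_*\log(2/\epsilon)$. Note that $\tau$ does not depend on $V_*$.

The next lemma is the heart of the proof. It holds for every dataset.

**Lemma 2.** Let $u$ take values in the probability simplex of $\mathbb R^{q+1}$. If $u$ is a core of $\mathcal V_j$ for $L$ indices $j$ whose $g_j$ are $\theta$-separated, then
$$\log L\le C\big(1+D(c\theta,\eta)\big)\log(2/\theta).$$

*Proof.* Assume $L\ge2$. Let $k=\lceil32\theta^{-2}\log L\rceil\le k_0$ and $\alpha=\sqrt{q\tau}=\sqrt{c_0}\,\theta^4$. We will find $k$ points and a single vector of proxy values that is compatible with many separated gold models.

*Coupling for one index.* Fix $j$. Take $v_1,\dots,v_{2^m}\in\mathcal V_j$ satisfying (1), together with pairs in $\mathcal P$ that place them in $\mathcal V_j$. Draw $r$ uniformly from $[2^m]$, and call the corresponding pair $(f^j,g^j)$. Independently draw $X_1,\dots,X_k$ i.i.d. from $\nu$. Then draw $A_t\sim v_r(X_t)$, independently over $t$. By construction, $|A_t-f^j(X_t)|\le\eta$.

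Let $\pi$ be the posterior law of $r$ given $(X_s,A_s)_{s<t}$, and put $\bar v_t=\sum_r\pi_rv_r$. By (1),
$$\|\bar v_t-u\|_\nu^2\le\tau+2\sum_r\pi_r^2\le\tau+2\max_r\pi_r .$$
Given the features, $(A_s)_{s<t}$ takes at most $(q+1)^k$ values, and each value of $r$ has prior probability $2^{-m}$. Therefore
$$\mathbb E\max_r\pi_r\le(q+1)^k2^{-m}\le\tau/2,\qquad\text{so}\qquad\mathbb E\|\bar v_t-u\|_\nu^2\le2\tau .$$

Given $X_t$ and the past, $A_t$ has law $\bar v_t(X_t)$. Using fresh randomness, couple it maximally with a variable $A'_t$ of law $u(X_t)$. By Cauchy–Schwarz,
$$\Pr[A_t\ne A_t']\le\tfrac12\sqrt{(q+1)\,2\tau}\le\alpha .$$
The pairs $(X_t,A'_t)$ are i.i.d., and their law does not depend on $j$.

*Combining the indices.* We can therefore realize all $L$ constructions on one probability space, with the same $(X_t,A'_t)_{t\le k}$. Write $\|\cdot\|_X$ for the empirical norm on $X_1,\dots,X_k$, and let
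$$E_j=\{t:|f^j(X_t)-A'_t|>\eta\}.$$
Then $\mathbb E|E_j|\le\alpha k$. Since $g^j$ is independent of the $X_t$, we also have $\mathbb E\|g^j-g_j\|_X^2\le(\theta/32)^2$.

Call $j$ *good* if $|E_j|\le16\alpha k$ and $\|g^j-g_j\|_X\le\theta/8$. By Markov's inequality, each $j$ is good with probability at least $7/8$. So at least half the indices are good with probability at least $3/4$.

For $j\ne j'$, the Chernoff bound gives
$$\Pr\big[\|g_j-g_{j'}\|_X^2<\theta^2/2\big]\le e^{-k\theta^2/8}\le L^{-4}.$$
Hence there is an outcome in which half the indices are good and all these squared distances are at least $\theta^2/2$. Fix such an outcome. Distinct good indices then satisfy
$$\|g^j-g^{j'}\|_X^2\ge\theta^2\big(1/\sqrt2-1/4\big)^2\ge\theta^2/5 .$$

*Removing the exceptions.* Put $\beta=16\alpha$. For small $c_0$, the number of subsets of $[k]$ of size at most $\beta k$ is at most
$$(e/\beta)^{\beta k}\le e^{2k\sqrt\beta}\le\sqrt L,$$
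and also $\beta\le\theta^2/10$. Thus at least $\sqrt L/2$ good indices share the same set $E_j=E$.

On the points $\{X_t:t\notin E\}$, their gold models $g^j$ are $\theta/4$-separated in empirical norm. On the same points, all their proxy models are within $\eta$ of the values $A'_t$. The restricted gold models therefore have $\gamma$-fat-shattering dimension at most $D(\gamma,\eta)$ for every $\gamma$. Lemma 4 now gives
$$\log(\sqrt L/2)\le CD(c\theta,\eta)\log(2/\theta).\qquad∎$$

**Lemma 3.** Under Assumption 1, there is a bounded $\Psi$ such that $|\mathbb E\Psi(a+\xi_{proxy})-\Phi(a)|\le\tau/12$ for all $a\in[0,1]$. It depends only on $q$, $\tau$ and the noise law.

*Proof.* The characteristic function $\chi$ of the noise has no zero on some interval $I$ around $0$. The functions $a\mapsto e^{i\omega a}$ with $\omega\in I$ span a dense subspace of $C([0,1])$. Indeed, a measure that annihilates them has an entire Fourier transform vanishing on $I$, so it is zero.

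Approximate each coordinate of $\Phi$ uniformly by a finite sum $\sum_\omega c_\omega e^{i\omega a}$. Take the corresponding coordinate of $\Psi(y)$ to be $\operatorname{Re}\sum_\omega c_\omega e^{i\omega y}/\chi(\omega)$. ∎

*Proof of Theorem 1(a) and (b).* Choose $j$ with $\|g-g_j\|_\nu\le\theta/32$, so that $\Phi\circ f\in\mathcal V_j$. We first show that $\hat u$ is a core of $\mathcal V_j$ with probability at least $0.95$.

In case (a), apply Lemma 1 with the map from Lemma 3 and $M=\sup|\Psi|$. The quantities $M$ and $\tau$ depend only on $\epsilon$, $\eta$ and the noise law. Also, $m+\log K$ is at most $V_*$ times a function of $\epsilon$ and $\eta$. This determines $\Lambda$.

In case (b), let $\hat f$ be the least squares fit over a minimal $\delta$-net of $\mathcal F$ in $\|\cdot\|_\nu$, where $\delta^2=\tau/(12q^2)$. Put $\hat u=\Phi\circ\hat f$. By Lemmas 4 and 6, with probability at least $0.95$,
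$$\|\hat f-f\|_\nu^2\le3\delta^2+\frac{C(1+W)\log(2/\delta)}{n_{proxy}}\le\frac{\tau}{2q^2}.$$
Thus $\|\hat u-\Phi\circ f\|_\nu^2\le\tau$, and the constant sequence $v_r=\Phi\circ f$ satisfies (1).

In both cases, $\mathcal L$ then contains some $\tilde g$ with $\|\tilde g-g\|_\nu\le2\theta$. After enlarging $\Lambda$ if necessary, Lemma 5 gives $\|\tilde g-g\|_\mu\le5\theta$ outside an event of probability $0.05$. By Lemma 6, outside another such event,
$$\|\hat g-g\|_\mu^2\le75\,\theta^2+\frac{C\log(2|\mathcal L|)}{n_{gold}}.\tag{3}$$
By Lemma 2 and the assumed gold sample size, this is at most $\epsilon^2$. ∎

### 4.5 Unknown Noise

Theorem 1 leaves one case open, in which the noise law is unknown and the proxy family is unrestricted. Section 5.3 shows that the bias dimension is then the wrong quantity. Cores still give the answer.

**Definition 3 (Core Entropy).** Let $H(\theta,m)$ be the supremum of $\log L$ over finitely supported distributions $\nu$, functions $u:\mathcal X\to[0,1]$, and $g_1,\dots,g_L\in\mathcal G$ such that, in $L^2(\nu)$:

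- the $g_j$ are $\theta$-separated, and
- $u$ is an $(m,1/m)$-core of every set $\{f':(f',g')\in\mathcal P,\ \|g'-g_j\|_\nu\le\theta/32\}$.

This definition involves only distances and inner products on finite sets.

**Theorem 2 (Unknown Noise).** Under Assumption 2, the following hold for every class, every $\epsilon\in(0,1/2]$ and every integer $m\ge1$.

(a) The shortlist estimator has accuracy $\epsilon$ if
$$n_{proxy}\ge C\big(m^5+(m^4+\epsilon^{-2})V_*\log(2/\epsilon)\big)\quad\text{and}\quad n_{gold}\ge C\,\frac{1+H(\epsilon/10,m)}{\epsilon^2}.$$

(b) If $n_{proxy}\le m$, every estimator with accuracy $\epsilon$ requires $n_{gold}\ge6H(3\epsilon,m)-17$.

*Proof.* For (a), use $\Phi(a)=a$, $\Psi(y)=y$, $\tau=1/m$ and $\theta=\epsilon/10$. Lemma 1 applies with $M=1$. Definition 3 gives $\log|\mathcal L|\le H(\theta,m)$, and we conclude by (3). Part (b) is proved in Appendix B. ∎

Theorem 2 determines exactly when an exponential saving occurs. Consider classes indexed by $d$, with $V(\gamma)$ polynomial in $d$ for each fixed $\gamma$. The following two statements are equivalent:

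- Every fixed accuracy is attainable with $\mathrm{poly}(d)$ proxy observations and $\mathrm{polylog}(d)$ gold observations.
- For every fixed $\theta$, there is a polynomial $m(d)$ such that $H(\theta,m(d))\le\mathrm{polylog}(d)$.

### 4.6 Binary Outcomes

For classification we can also match the dependence on the error rate. Let all functions in $\mathcal P$ be binary. In each dataset, the label at $x$ is flipped with an unknown probability that may depend on $x$ and is at most $(1-h)/2$, for a fixed $h\in(0,1]$.

The two feature distributions may differ, subject to $\mu_{gold}\le B\mu_{proxy}$ for a known $B\ge1$. Let $R^*$ be the minimax value of $\mathbb E\,\mu_{gold}(\hat g\ne g)$.

**Theorem 3 (Classification).** Let $\mathcal P$ be any binary class with $2\le D\le V<\infty$, and put
$$\rho=\min\Big\{1,\ \frac D{n_{gold}}+\frac V{n_{gold}+n_{proxy}/B}\Big\}.$$
Then
$$c\,\rho\ \le\ R^*\ \le\ C_h\,\rho\,\log^2(2B/\rho),$$
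where $C_h$ depends only on $h$. The lower bound holds even without noise. If $D\le1\le V$, the upper bound holds with $D$ replaced by $1$.

*Proof.* The lower bound is in Appendix B. For the upper bound, assume $\rho\le1/2$ and put $\ell=\log(2B/\rho)$.

In either dataset, let $\zeta_i=1$ if label $i$ is correct and $\zeta_i=-1$ if it is flipped. For $g'\in\mathcal G$, define
$$S(g')=\frac1n\sum_i\zeta_i\,\mathbf 1[g'(x_i)\ne g(x_i)].$$
Here $n$ and $\mu$ denote the size and feature distribution of that dataset. We have $\mathbb E[\zeta_i\mid x_i]\ge h$.

Apply Lemma 7 to the sets $\{g'\ne g,\ \zeta=\pm1\}$, as $g'$ ranges over a class with at most $\Gamma$ patterns on $2n$ points. With probability at least $1-\rho$, for all such $g'$,
$$\tfrac h2\,\mu(g'\ne g)-C_ht\ \le\ S(g')\ \le\ 2\mu(g'\ne g)+C_ht,\qquad t=\frac{\log(16\Gamma/\rho)}n.\tag{4}$$
On the gold data, minimizing the empirical error is the same as minimizing $S$. For the whole class $\mathcal G$, Sauer's lemma allows $\Gamma=(2en/V)^V$.

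If $n_{proxy}/B<n_{gold}$, then $n_{gold}\ge V/(2\rho)$. By (4), minimizing the gold error over $\mathcal G$ gives error at most $C_h\rho\ell$.

Otherwise $n_{proxy}\ge BV/(2\rho)$, and we build the shortlist by relabeling the proxy sample. Associate with each $(f',g')\in\mathcal P$ a partial labeling of that sample. Its $i$th entry is $g'(x_i)$ if $f'(x_i)=y_i$, and is undefined otherwise. This partial class has VC dimension at most $D$, because the proxy values on a shattered set are fixed at the $y_i$.

Apply Lemma 8 with $\alpha=\rho/(2B)$ to obtain at most $e^{CD\ell^2}$ total labelings. For each labeling $z$, put in $\mathcal L$ one member of $\mathcal G$ with the fewest disagreements with $z$. Return the member $\hat g\in\mathcal L$ with the smallest gold error.

Some $z$ conflicts with the partial labeling of the true pair at no more than $\alpha n_{proxy}$ indices. Let $\tilde g$ be its fit. Put $s_i=1$ if $z_i=g(x_i)$ and $s_i=-1$ otherwise. Since $\tilde g$ fits $z$ at least as well as $g$ does,
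$$\sum_is_i\,\mathbf 1[\tilde g(x_i)\ne g(x_i)]\le0 .$$
We have $\zeta_i\le s_i$ except at the conflicts, so $S(\tilde g)\le2\alpha$ on the proxy data.

There $t\le C\rho\ell/B$, so (4) gives $\mu_{proxy}(\tilde g\ne g)\le C_h\rho\ell/B$. Hence $\mu_{gold}(\tilde g\ne g)\le C_h\rho\ell$.

Finally, apply (4) to the gold data and the class $\mathcal L$, which is independent of that data. Here $t\le C\rho\ell^2$ and $S(\hat g)\le S(\tilde g)$, so $\mu_{gold}(\hat g\ne g)\le C_h\rho\ell^2$. The failure events add at most $2\rho$ to the expected error. ∎

**Corollary 2 (Bias Correction Is Necessary).** Suppose $R^*<1/10$ for some $n_{proxy}$ and some $n_{gold}\ge1$. Then, for every finite population $U\subseteq\mathcal X$ and every $\epsilon\in(0,1]$, there is a list of at most $\exp(Cn_{gold}\log^2(2/\epsilon))$ rules $\phi:U\times\{0,1\}\to\{0,1\}$ with the following property. For every $(f,g)\in\mathcal P$, some listed rule satisfies
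$$g(x)=\phi(x,f(x))$$
on all but an $\epsilon$ fraction of $U$.

*Proof.* The lower bound in Appendix B gives $D\le2n_{gold}$. Associate with $(f,g)$ the partial function on $U\times\{0,1\}$ that maps $(x,f(x))$ to $g(x)$. These functions have VC dimension at most $D$. Apply Lemma 8 with $\alpha=\epsilon/2$. ∎

### 4.7 Remarks

*Overlapping cohorts:* Individuals who appear in both datasets can be dropped from the proxy sample. No assumption on the correlation between their two outcomes is then needed.

*Misspecified relations:* Lemma 2 bounds the shortlist even if $\mathcal P$ is wrong. One can train a gold-only estimator on half the gold data, add it to $\mathcal L$, and select on the other half. By Lemma 6, with probability at least $0.95$, the squared error is at most three times that of the gold-only estimator plus $C\log(2|\mathcal L|)/n_{gold}$.

## 5. Case Studies

### 5.1 Sparse Linear Bias

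Consider the pairs $f(x)=x^\top\beta$ and $g(x)=x^\top(\beta+\delta)$ with $\|\delta\|_0\le s$ that take values in $[0,1]$ on $\mathcal X\subset\mathbb R^d$.

Let $\eta<\gamma$. In Definition 1, the signs of $x_i^\top\delta+a_i-t_i$ must then realize all $2^k$ patterns. For $k\ge s$, each support of $\delta$ yields at most $(ek/s)^s$ patterns. Thus $2^k\le\binom ds(ek/s)^s$, which gives
$$D(\gamma,\eta)\le Cs\log(ed/s).\tag{5}$$
Since $V(\gamma)$ and $W$ are at most $d$, Theorem 1(b) recovers the exponential saving of Bastani (2021), in prediction error and for every feature distribution.

The saving disappears if both outcomes are thresholded. For halfspaces on $\mathbb Q^d$, changing the intercept alone can make $f$ constant on any finite set. Hence $D=V=d+1$ already for $s=1$.

### 5.2 Recommendation Systems

Suppose the click and purchase networks differ in one weight. That weight may connect a hidden unit to the output, and it may be zero in the click network. Set the other output weights to zero as well. Then $f$ is constant, while $g$ is any function that this unit can compute. So the bias dimension is at least the dimension of the entire subnetwork feeding the unit. Decision trees behave similarly, because changing one split can expose a previously unreachable subtree.

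Suppose instead that $x\in\{0,1\}^d$, predictions are binary, and $g(x)=\phi(f(x),x_I)$ for an unknown rule $\phi$ and an unknown set $I$ of $s$ features. With the proxy values fixed, there are at most $\binom ds2^{2^{s+1}}$ gold patterns. Hence
$$D\le2^{s+1}+s\log_2d,$$
however large the networks or forests are.

### 5.3 Medical Risk Scoring

Let $(f_0,g)$ range over the class of Section 5.1 on a domain $\mathcal X_0$ containing the standard basis vectors and contained in the unit simplex. Then $V(\gamma)=d$ for $\gamma\le1/2$.

Extend the features to $\mathcal X_0\times\mathbb N$, where the second coordinate represents the rest of the patient's chart. The proxy model is
$$f=(f_0+2z)/3,$$
where the intervention rule $z$ is an arbitrary binary function. Thus $\mathcal F$ has infinite dimension.

*Known noise:* Let $\eta<\gamma/3\le1/6$. Fixing $f(x_i)$ to within $\eta$ fixes $z(x_i)$ exactly and $f_0(x_i)$ to within $3\eta$, so (5) still holds. By Theorem 1(a), $O(d)$ proxy observations and $O(s\log(ed/s))$ gold observations suffice at any fixed accuracy.

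*Unknown noise:* Let $\theta\le1/2$, and let $\nu$ be uniform on the product of the basis vectors with $[N]$. As in Appendix B, there are at least $e^{d/8}$ gold models that are $\theta$-separated.

For each of them, take $f_0=g$ and draw the values $z(x)$ independently with mean $3/4-g(x)/2$. Then $\mathbb Ef(x)=1/2$. For two independent draws, $\langle f-\frac12,f'-\frac12\rangle$ has mean zero and variance at most $1/N$. For large $N$, the constant $1/2$ is therefore an $(m,1/m)$-core for all these gold models.

So $H(\theta,m)\ge d/8$ for every $m$. By Theorem 2(b), accuracy $1/6$ requires $n_{gold}\ge3d/4-17$, however much proxy data is available.

## 6. Discussion and Conclusions

To decide whether a proxy can help, one should ask how freely the gold predictions can vary once the proxy predictions are fixed. With label noise or a known noise law, this determines the gold requirement. It does not matter whether the proxy can be predicted, and closeness of the two models' parameters is not enough. Corollary 2 also gives a converse to the approach of Bastani (2021): in classification, every distribution-free saving can be explained by a short list of pointwise bias corrections.

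Our results have three limitations. First, they concern sample size only, and the estimators are not computationally efficient in general. Second, the constant $\Lambda$ can be very large at fine resolution, and Theorem 2 determines the proxy budget only up to a polynomial. Third, the bounds are worst-case over feature distributions, so favorable distributions may allow further savings. It would be useful to know which classes admit efficient shortlists, and how the theory extends to many proxies collected from separate cohorts.

## Appendix A: Baseline Estimators

*Proof of Proposition 1(a).* On $\mathcal X=\mathbb N$, let $f=\mathbf 1_E$ with $|E|\le r$, and let $g\in\{f,1-f\}$. Fixed proxy values allow only two gold patterns, so $D=1$. Every gold pattern has at most $r$ ones or at most $r$ zeros, so $V\le2r+1$.

Let the truth be $f=g=0$, with $\mu$ uniform on a large finite set. Let $E$ be the set of features in the gold sample. With probability at least $0.9$, the proxy sample avoids $E$. The pair $(\mathbf 1_E,1-\mathbf 1_E)$ then fits both datasets, and its error is $1-\mu(E)\ge0.9$. ∎

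*Proof of Proposition 1(b).* On $\mathcal X=[r]\times\mathbb N$, let $\mathcal G$ contain the binary functions of the first coordinate. Let $\mathcal P$ contain the pairs $(g,g)$ for $g\in\mathcal G$, and the pairs $(f,0)$ for every binary $f$. Then $V=r$. Fixed proxy values again allow at most two gold patterns, so $D=1$.

Let the truth be $(g,g)$ with $g$ uniform in $\mathcal G$, and let $\mu$ be uniform on $[r]\times[N]$. The published $\hat f$ equals $g$ on the set $U$ of proxy features and consists of fair coins elsewhere.

Its likelihood ratio against fair coins has second moment $\mathbb E\,2^{|U\cap U'|}$, where $U'$ is an independent copy of $U$. This tends to $1$ as $N\to\infty$, so $\hat f$ is asymptotically independent of $g$ in total variation. The gold data misses at least half the values of the first coordinate. The expected error is therefore at least $1/4-o(1)$. ∎

## Appendix B: Lower Bounds

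We use Fano's inequality in the following form. If a uniform index among $L$ values can be recovered with probability at least $3/4$, then
$$\tfrac34\log L\le I+\log2,$$
where $I$ is the mutual information between the index and the data.

With standard Gaussian gold noise, the gold sample has KL divergence at most $n_{gold}/8$ from the law whose regression function is $1/2$.

*Proof of (2).* Take $k$ points as in Definition 1 with $\gamma=3\epsilon$, and let $\mu$ be uniform on them. By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ sign patterns with pairwise Hamming distance at least $k/4$. Their gold models are $\gamma$-separated, so an estimator with accuracy $\epsilon$ identifies the pattern with probability at least $3/4$.

The proxy sample has divergence at most $n_{proxy}\eta^2/2$ from the law with means $a_i$. Hence
$$\frac{3k}{32}\le\frac{n_{gold}}8+\frac{n_{proxy}\eta^2}2+\log2,$$
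which gives (2). ∎

*Proof of Theorem 2(b).* Take $\nu,u,g_1,\dots,g_L$ from Definition 3 with $\theta=3\epsilon$, and let $\mu=\nu$. Draw $j$ uniformly. Then draw $(f,g)$ uniformly from $2^m$ pairs that witness the core property for $j$. Since $\epsilon+\theta/32<\theta/2$, an estimator with accuracy $\epsilon$ identifies $j$ with probability at least $3/4$.

Use standard Gaussian gold noise. Let the proxy outcome be $u(x)+\sigma$, where $\sigma\in\{\pm1\}$ has conditional mean $f(x)-u(x)$. The proxy noise is centered and lies in an interval of length $2$, so it satisfies Assumption 2.

We apply the second moment method (Ingster and Suslina 2003). Relative to fair signs, one observation has likelihood ratio $1+\sigma(f(x)-u(x))$. Given $j$, the likelihood ratio of the proxy sample therefore has second moment
$$4^{-m}\sum_{r,r'}\big(1+\langle f_r-u,f_{r'}-u\rangle\big)^{n_{proxy}}\le(1+1/m)^m+2^{-m}2^m\le e+1 .$$
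So the proxy sample carries at most $\log(e+1)$ nats about $j$, and the gold sample adds at most $n_{gold}/8$. Fano's inequality gives $n_{gold}\ge6\log L-17$. ∎

*Proof of the lower bound in Theorem 3.* Take points $x_0,\dots,x_k$ and pairs $(f_b,g_b)$, indexed by $b\in\{0,1\}^k$, such that $g_b(x_0)=0$ and $g_b(x_i)=b_i$. Let $b$ be uniform and let labels be noiseless. For $p\in(0,1]$, give each of $x_1,\dots,x_k$ mass $p/k$ under $\mu_{gold}$ and mass $p/(Bk)$ under $\mu_{proxy}$. Put the remaining mass on $x_0$.

Suppose the data carries at most $k/2$ bits about $b$. By the bitwise Fano inequality and concavity of entropy, the average error over the bits exceeds $1/10$. Hence $R^*\ge p/10$.

First take $k=D-1$, with the proxy labels independent of $b$. The data carries at most $p\,n_{gold}$ bits, so we may take
$$p=\min\Big\{1,\frac{D-1}{2n_{gold}}\Big\}.$$
In particular, $R^*\ge1/10$ when $D>2n_{gold}$.

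Next, if $V\ge4$, take $k=V-1$. Each observation away from $x_0$ carries at most one bit, and all observations at $x_0$ together carry at most one bit. The total is at most $1+p(n_{gold}+n_{proxy}/B)$, so we may take
$$p=\min\Big\{1,\frac{V-3}{2(n_{gold}+n_{proxy}/B)}\Big\}.$$

The larger of the two bounds is at least $c\rho$. If $V\le3$, the first bound suffices because $D\ge2$. ∎

## Appendix C: Useful Lemmas

**Lemma 4 (Mendelson and Vershynin 2003, Theorem 1).** Let a class of $[0,1]$-valued functions have fat-shattering dimension $\mathrm{fat}(\cdot)$. For every probability measure and every $t\in(0,1)$, each subset that is $t$-separated in $L^2$ has at most $(2/t)^{C\,\mathrm{fat}(ct)}$ members.

**Lemma 5 (Györfi et al. 2002, Theorem 11.2, combined with Lemma 4).** Let $\nu$ be the empirical distribution of $n$ draws from $\mu$. Fix $g\in\mathcal G$ and $\theta\in(0,1)$. If $n\ge C(1+V(c\theta))\theta^{-2}\log(2/\theta)$, then with probability at least $0.95$,
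$$\|g'-g\|_\mu\le2\|g'-g\|_\nu+\theta\qquad\text{for all }g'\in\mathcal G .$$

**Lemma 6 (Least Squares over a Finite Set).** Let $\hat g$ minimize the squared error over a fixed finite set $\mathcal L$ of $[0,1]$-valued functions. Suppose there are $n$ i.i.d. observations, with regression function $g:\mathcal X\to[0,1]$ and conditionally $1$-subgaussian noise. Then, with probability at least $0.95$,
$$\|\hat g-g\|_\mu^2\le3\min_{g'\in\mathcal L}\|g'-g\|_\mu^2+\frac{C\log(2|\mathcal L|)}n .$$
The same holds in the empirical norm, conditionally on the features.

*Proof.* Put $\Delta=g'-g$. The excess loss $Z=\Delta^2-2\xi\Delta$ satisfies
$$\mathbb E[e^{\lambda Z}\mid x]\le e^{(\lambda+2\lambda^2)\Delta(x)^2}.$$
Since $|\Delta|\le1$, it follows that $\log\mathbb Ee^{\lambda Z}\le(\lambda+C\lambda^2)\|\Delta\|_\mu^2$ for $|\lambda|\le c$.

By Chernoff and union bounds, with probability at least $0.95$, every average excess loss is within $\frac12\|\Delta\|^2+C\log(2|\mathcal L|)/n$ of $\|\Delta\|^2$. This holds in either norm. Comparing $\hat g$ with the best member of $\mathcal L$ gives the claim. ∎

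**Lemma 7 (Relative Deviations; Boucheron et al. 2005, Theorem 5.1).** Let a class of events have at most $\Gamma$ patterns on $2n$ points, and put $t=\log(8\Gamma/\delta)/n$. With probability at least $1-\delta$, every event $E$ in the class satisfies
$$|P_n(E)-P(E)|\le C\big(\sqrt{P(E)\,t}+t\big),$$
where $P_n$ is the empirical distribution of $n$ draws from $P$.

**Lemma 8 (Alon et al. 2026, Theorem 2.4).** Let $\mathcal C\subseteq\{0,1,\star\}^n$ have VC dimension at most $k$, where $k\ge1$. Here a set is shattered if all binary patterns occur on it without using $\star$. For $\alpha\in(0,1/2]$, there is a set of at most $\exp(Ck\log^2(1/\alpha))$ vectors in $\{0,1\}^n$ such that every member of $\mathcal C$ disagrees with one of them on at most $\alpha n$ of its defined coordinates.
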